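\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{restatement}{Restatement of Theorem}

\title{Convergence of Episodic Backward Update via Backward Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lee, Choi and Chung that Episodic Backward Update (EBU) converges to the optimal $Q$-function in finite deterministic environments. The original proof expands an operator over all possible episodes, identifies its fixed point, and invokes a stochastic approximation theorem. Ours compares each target with the optimal value at the moment it is computed. It takes one induction and one limit, uses only the Bellman equation, and involves no probability. It holds for every diffusion factor in $[0,1]$, allows a delayed target table, and does not need square-summable step sizes. We also show that the companion statement for stochastic environments, which was given without proof, is false as stated.
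\end{abstract}

\section{Introduction}
Replaying an episode from its end to its beginning lets a late reward reach early states in a single pass. Episodic Backward Update (EBU), introduced by Lee, Choi and Chung \cite{Lee2019}, brings this idea to deep $Q$-learning. Their main theorem \cite[Theorem 1]{Lee2019} says that tabular EBU converges to the optimal function $Q^*$ in every finite deterministic Markov decision process (MDP).

Two things make the original proof long. \textbf{(1)} It replaces the backward recursion by a closed formula, a maximum of weighted multi-step returns. Contraction then calls for a geometric-series estimate. Identifying the fixed point calls for a rearrangement of double sums and a separate argument by contradiction along the episode. \textbf{(2)} It averages over episodes by means of path sets and time-varying schedules, and passes from the averaged operator to the algorithm through a general stochastic approximation theorem \cite{Jaakkola1994}.

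In this work, we remove both. For \textbf{(1)}, we leave the recursion as it is. One backward step consists of an average, a maximum and a discount. The first two cannot enlarge the distance to the optimal values, and the third shrinks it. For \textbf{(2)}, we note that this bound holds on every single episode. There is no noise to average out, so convergence follows from an inequality between real sequences.

Section 3 fixes the algorithm and explains the idea. Section 4 states the convergence theorem and the counterexample for stochastic MDPs. The whole proof of the theorem is in Appendix A.

\section{Background}
We consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$ and discount factor $\gamma\in[0,1)$. Let $\mathcal X$ be the set of pairs $x=(s,a)$ with $s$ nonterminal. A \emph{table} is a function $Q:\mathcal X\to\mathbb R$, extended by zero to terminal states, and $\|Q\|=\max_{x}|Q(x)|$. The MDP is \emph{deterministic} if each pair $x$ has a fixed reward $r(x)$ and a fixed successor $g(x)$. In that case the Bellman optimality equation reads
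\begin{equation}\label{eq:bellman}
Q^*(x)=r(x)+\gamma\max_{a}Q^*(g(x),a).
\end{equation}

The only proof of convergence for EBU that we know is the original one \cite[Appendix G]{Lee2019}, but several related targets have been analyzed since. Generalizable Episodic Memory \cite{Hu2021} takes a recursive maximum of a return and a value estimate. Its convergence in deterministic MDPs is obtained by extending the analysis of Double $Q$-learning, with square-summable step sizes. The Greedy-Step operator \cite{Wang2021} maximizes over $n$-step returns, and has short proofs of its contraction and fixed-point properties. That fixed-point argument relies on the one-step return being among the candidates in the maximum. EBU overwrites the value of the action taken, so its target can fall below the one-step return and the argument does not carry over as it stands.

The ideas we use are older. Bounding the error of a multi-step target by the error of the table is the error-reduction principle of Watkins \cite{Watkins1989}. Mitchell \cite[Theorem 13.1]{Mitchell1997} proves the convergence of one-step $Q$-learning in deterministic MDPs, with unit step size, by following the largest error in the table. Our limit argument is the noise-free case of the standard shrinking-bound argument for asynchronous iterations with outdated information \cite{Bertsekas1989,Tsitsiklis1994}. Our contribution is to observe that the EBU recursion preserves the error bound step by step, so that these elementary ideas suffice. No result of the works above is assumed.

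\section{Proposed Method}

\subsection{Episodic Backward Update with Tables}
An \emph{episode} is a finite sequence of consecutive transitions $x_k=(s_k,a_k)$, $1\le k\le T$, with rewards $r_k$ and with $s_{T+1}$ terminal. Given a target table $\hat Q$ and a diffusion factor $\beta\in[0,1]$, EBU \cite[Algorithm 2]{Lee2019} sets $y_T=r_T$ and, for $k=T-1,\dots,1$,
\begin{equation}\label{eq:target}
y_k=r_k+\gamma\max_a\tilde Q[a,k],\qquad
\tilde Q[a,k]=
\begin{cases}
\beta y_{k+1}+(1-\beta)\hat Q(x_{k+1}) & \text{if } a=a_{k+1},\\
\hat Q(s_{k+1},a) & \text{otherwise.}
\end{cases}
\end{equation}
We call $y_k$ a \emph{target for $x_k$ computed from $\hat Q$}. At time $t=0,1,\dots$, the on-line table is updated by
\begin{equation}\label{eq:update}
Q_{t+1}(x)=(1-\alpha_t(x))\,Q_t(x)+\alpha_t(x)\,Y_t(x).
\end{equation}
Here $Y_t(x)$ is any weighted average of targets for $x$ computed from $\hat Q=Q_{\tau(t)}$, where $\tau(t)\le t$. For a pair that is not updated, $\alpha_t(x)=0$ and the last term is absent.

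Rule \eqref{eq:update} contains both forms of the algorithm found in \cite{Lee2019}. The first is Algorithm 2 there. A gradient step of rate $\eta$ on $\frac12\sum_k(y_k-Q(x_k))^2$ has the form \eqref{eq:update}: if $x$ occurs $n$ times in the episode, then $\alpha_t(x)=n\eta$ and $Y_t(x)$ is the mean of its $n$ targets. Resetting the target table every $C$ steps gives $\tau(t)=C\lfloor t/C\rfloor$, with time counted from the first reset. The second form, the one analyzed in Appendix G there, has $\tau(t)=t$ and averages over all episodes that start at $x$. We match the notation in Appendix B.

\subsection{Comparing Each Target with the Optimal Value}
Take the four-state chain of \cite[Section 3.1]{Lee2019}, in which only the step $3\to4$ is rewarded, with reward $1$. Consider the episode $1\to2\to3\to2\to3\to4$ and run \eqref{eq:target} with $\hat Q=Q^*$. For every $\beta$, the targets are
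\[
y_5=1,\qquad y_4=\gamma,\qquad y_3=\gamma^2,\qquad y_2=\gamma\max\{\gamma^2,1\}=\gamma,\qquad y_1=\gamma^2 .
\]
Each is the optimal value of its own pair, although the episode contains a wrong turn. The low value $y_3$ does no harm because it is written only into the entry of the wrong action, and for that entry it is correct.

Thus we never need to ask whether the actions of an episode are optimal, or where a maximum is attained. The two numbers that EBU mixes, $y_{k+1}$ and $\hat Q(x_{k+1})$, estimate the same quantity $Q^*(x_{k+1})$. If both are accurate to within $c$, so is their mixture. This is the induction step of our proof.

\section{Theoretical Convergence}

\subsection{Deterministic MDPs}
\begin{theorem}\label{thm:main}
In a finite deterministic MDP, for every $\beta\in[0,1]$ and every initial table, the iterates \eqref{eq:update} converge to $Q^*$ on every run such that
\begin{itemize}
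\item $0\le\alpha_t(x)\le1$ for all $x\in\mathcal X$ and all large $t$;
\item $\sum_t\alpha_t(x)=\infty$ for all $x\in\mathcal X$;
\item $\tau(t)\to\infty$.
\end{itemize}
\end{theorem}

The proof is in Appendix A. This statement contains Theorem 1 of \cite{Lee2019}, which assumes episodes of finite expected length, infinitely many visits to every pair, and the Robbins--Monro condition. The first assumption makes all sampled episodes finite with probability 1. The other two are used there, as usual, in the entrywise form
\[
0\le\alpha_t(x)\le1,\qquad \sum_t\alpha_t(x)=\infty,\qquad \sum_t\alpha_t(x)^2<\infty .
\]
Also, $\tau(t)\to\infty$ in both forms of the algorithm. Hence almost every run satisfies our conditions, and $Q_t\to Q^*$ with probability 1.

Theorem~\ref{thm:main} does not use square-summability, so a constant step size in $(0,1]$ is allowed. The replayed episodes may have any finite lengths and may be chosen by an adversary.

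\subsection{Stochastic MDPs}
Theorem 2 of \cite{Lee2019} asserts, without proof, that convergence to $Q^*$ persists in stochastic MDPs when $\beta$ lies below two thresholds. Both thresholds are infima over the suboptimal actions. This assertion is false as stated.

\begin{proposition}\label{prop:stochastic}
Let $\gamma\in(0,1)$. There are a finite stochastic MDP without suboptimal actions, with episodes of length two, and a Robbins--Monro step-size rule with the following property. For every $\beta\in(0,1]$, EBU fails to converge to $Q^*$ on every run that updates each pair infinitely often.
\end{proposition}

The proof is in Appendix C. In this MDP the two thresholds impose no restriction, and no other positive threshold would help. The reason is that a maximum keeps a lucky reward and discards an unlucky one. The example uses a tie between optimal actions, which the statement in \cite{Lee2019} permits.

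\section{Conclusion}
In a deterministic MDP, the error of every EBU target is at most $\gamma$ times the error of the table from which it was computed. A backward induction proves this, and convergence follows on each run. Closed-form returns, schedules, a fixed-point computation and stochastic approximation are all unnecessary. Determinism enters only through the Bellman equation holding along each observed transition, and without it the conclusion can fail for every positive diffusion factor.

\newpage
\subsection*{\large Appendix A \qquad Theoretical guarantees}

Throughout this appendix the MDP is deterministic, so $r_k=r(x_k)$ and $s_{k+1}=g(x_k)$.

\begin{lemma}[Error of a target]\label{lem:target}
For every episode and every table $\hat Q$, the targets \eqref{eq:target} satisfy
\[
|y_k-Q^*(x_k)|\le\gamma\,\|\hat Q-Q^*\|,\qquad 1\le k\le T.
\]
\end{lemma}

\begin{proof}
Put $c=\|\hat Q-Q^*\|$ and use backward induction on $k$. Since $s_{T+1}$ is terminal, $y_T=r_T=Q^*(x_T)$.

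Suppose that the bound holds at $k+1$. Then $y_{k+1}$ and $\hat Q(x_{k+1})$ are both within $c$ of $Q^*(x_{k+1})$, and so is their weighted average $\tilde Q[a_{k+1},k]$. The other entries $\tilde Q[a,k]$ are copied from $\hat Q$. Hence $|\tilde Q[a,k]-Q^*(s_{k+1},a)|\le c$ for every $a$. Subtracting \eqref{eq:bellman} from \eqref{eq:target} gives
\[
|y_k-Q^*(x_k)|=\gamma\,\Bigl|\max_a\tilde Q[a,k]-\max_aQ^*(s_{k+1},a)\Bigr|\le\gamma c. \qedhere
\]
\end{proof}

\begin{restatement}
Let $Q_t$ follow \eqref{eq:update} with $\tau(t)\to\infty$. Suppose that, for every $x$, we have $\alpha_t(x)\in[0,1]$ for $t\ge t_0$ and $\sum_t\alpha_t(x)=\infty$. Then $Q_t\to Q^*$.
\end{restatement}

\begin{proof}
Write $d_t(x)=|Q_t(x)-Q^*(x)|$ and $e_t=\max_xd_t(x)$. Since $Y_t(x)$ is an average of targets for $x$, Lemma~\ref{lem:target} gives
\begin{equation}\label{eq:error}
d_{t+1}(x)\le(1-\alpha_t(x))\,d_t(x)+\alpha_t(x)\,\gamma\, e_{\tau(t)},\qquad t\ge t_0.
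\end{equation}
In particular $e_{t+1}\le\max\{e_0,\dots,e_t\}$ for $t\ge t_0$, so $L=\limsup_te_t$ is finite.

Fix $c>L$. Since $\tau(t)\to\infty$, there is $n\ge t_0$ such that $e_{\tau(t)}\le c$ for all $t\ge n$. For these $t$, inequality \eqref{eq:error} yields $d_{t+1}(x)-\gamma c\le(1-\alpha_t(x))(d_t(x)-\gamma c)$, and therefore
\[
d_{t+1}(x)-\gamma c\le\bigl(d_n(x)-\gamma c\bigr)\prod_{i=n}^{t}\bigl(1-\alpha_i(x)\bigr).
\]
The product tends to zero, because $0\le1-\alpha_i(x)\le \exp(-\alpha_i(x))$ and $\sum_i\alpha_i(x)=\infty$. As $\mathcal X$ is finite, $L\le\gamma c$. Letting $c\downarrow L$ gives $L\le\gamma L$, so $L=0$.
\end{proof}

\subsection*{\large Appendix B \qquad Comparison to the operator formulation}

This appendix translates the notation of \cite[Appendix G]{Lee2019} into ours. It is not used in Appendix A.

Number the transitions of an episode from $0$, as is done there, and let $s_J$ be the terminal state. Assume $|\mathcal A|\ge2$, so that the following maxima are defined. For $1\le k<J$ put
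\[
b_k=\beta r_k+(1-\beta)\hat Q(x_k),\qquad m_k=\max_{a\ne a_k}\hat Q(s_k,a),
\]
and put $m_J=0$. The value at $x_0$ of the episodic backward operator is a weighted average, over the episodes starting at $x_0$, of
\begin{equation}\label{eq:closed}
r_0+\gamma\max_{1\le j\le J}W_j,\qquad
W_j=\sum_{k=1}^{j-1}(\beta\gamma)^{k-1}b_k+(\beta\gamma)^{j-1}m_j .
\end{equation}
Let $v_k=\max_a\tilde Q[a,k-1]$ for $1\le k<J$, and let $v_J=0$. Then \eqref{eq:target} says that $y_k=r_k+\gamma v_{k+1}$ and $v_k=\max\{m_k,\;b_k+\beta\gamma v_{k+1}\}$. Repeated substitution gives $v_1=\max_jW_j$. Thus \eqref{eq:closed} is the target $y_0$, and the update analyzed in \cite{Lee2019} is an instance of \eqref{eq:update} for every schedule.

The operator in \cite{Lee2019} also admits infinite paths, with $\sup_jW_j$ in \eqref{eq:closed}, although the convergence theorem there excludes them. They are covered as well. Cut such a path at $s_J$ and start the recursion from $y_{J-1}=r_{J-1}+\gamma\max_a\hat Q(s_J,a)$. By \eqref{eq:bellman} this value obeys the bound of Lemma~\ref{lem:target}, so the same induction bounds $y_0$. This $y_0$ is given by \eqref{eq:closed} with $W_J$ changed by at most $2(\beta\gamma)^{J-1}\|\hat Q\|$. It therefore tends to $r_0+\gamma\sup_jW_j$ as $J\to\infty$, and the bound passes to the limit.

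\subsection*{\large Appendix C \qquad A stochastic counterexample}

\begin{proof}[Proof of Proposition~\ref{prop:stochastic}]
There are two nonterminal states $u,v$ and two actions, and every episode starts at $u$. Both actions at $u$ lead to $v$ with reward $0$. Both actions at $v$ end the episode with reward $+1$ or $-1$, each with probability $1/2$. Thus $Q^*=0$ and every action is optimal.

Replay one episode per update, and use step size $1/n$ at the $n$-th update of an entry. Consider any run that updates each pair infinitely often. (This happens almost surely with uniformly random actions and uniform replay from the last $N$ episodes.) The Robbins--Monro condition holds, and each entry, once updated, equals the mean of the targets it has received.

Let $\rho_t\in\{-1,1\}$ be the last reward of the episode replayed at time $t$. Let $a$ be the action that this episode takes at $v$, and let $a'$ be the other action. The target at $v$ is $\rho_t$, and the target at $u$ is
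\[
z_t=\gamma\max\bigl\{\beta\rho_t+(1-\beta)Q_{\tau(t)}(v,a),\;Q_{\tau(t)}(v,a')\bigr\}.
\]
The mean $\bar\rho_n=\frac1n\sum_{t<n}\rho_t$ is a weighted average of the two entries $Q_n(v,\cdot)$. Likewise, $\bar z_n=\frac1n\sum_{t<n}z_t$ is a weighted average of the two entries $Q_n(u,\cdot)$.

Suppose that $Q_n\to0$. Then $\bar\rho_n\to0$ and $\bar z_n\to0$. Since $\tau(t)\to\infty$, we also have
\[
z_t=\gamma\beta\max\{\rho_t,0\}+o(1)=\frac{\gamma\beta}{2}(1+\rho_t)+o(1).
\]
Averaging gives $\bar z_n\to\gamma\beta/2>0$, a contradiction.
\end{proof}

\end{document}
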